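\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\QN}{\mathbb Q_N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}

\title{The Price of Convexity in Distribution-Aligned $M$-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional alignment imputes missing outcomes once, from an estimated conditional
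distribution, and then minimizes any loss on the completed sample. Unlike debiasing, it keeps
convex losses convex. We determine the cost of this property in a model with $d$ periodic
covariates, a finite-valued surrogate, $q$ bounded outcomes, densities bounded above and away
from zero, $n$ labeled observations and at least $n$ unlabeled ones. Let the conditional density
have $L_1$-smoothness $\alpha\ge0$, and let the scores range over a H\"older ball of smoothness
$\beta>0$. The minimax error over all imputation methods is $n^{-\min\{1/2,\rho\}+o(1)}$, where
\[
\rho=\min\Big\{\frac{\alpha+\beta}{d},\ \frac2d+\frac{\alpha+\beta-2}{d+q}\Big\}.
\]
If $\alpha+\beta>d/2+q(d-4)_+/(2d)$, one genuine conditional distribution is efficient for all
these scores. If the reverse strict inequality holds, every imputation method has worst-case bias
polynomially larger than $n^{-1/2}$. Our estimator mixes observed outcomes with a vanishing
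continuous component, and needs no smoothness of the covariate density. Samplers with bounded
conditional densities face the strictly higher threshold $(d+q)/2$.

\medskip
\noindent\textbf{Keywords}: distribution alignment; imputation; minimax rate; no-bias condition;
plug-in property; prediction-powered inference
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When labels are costly and surrogates are cheap, one can learn the conditional distribution of the
outcome from the labeled sample and use it to complete the unlabeled sample. \citet{FLMP} call this
distributional alignment (DA) and stress two attractions. The completed sample can be reused with
any loss, and a convex loss gives a convex criterion. Debiased methods, including
prediction-powered inference (PPI), subtract one loss from another and can lose convexity.

The efficiency of DA rests on a no-bias condition for the first stage, which enters through
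Assumption 3.7 of \citet{FLMP}. They verify it for local linear smoothing, with bandwidth
conditions that allow at most three conditioning variables. Local linear weights can moreover be
negative, which puts convexity at risk again. So can the weights of higher-order kernels and series
estimators, the usual remedies in higher dimensions. This leaves a basic question open. When does
there exist a \emph{genuine} conditional distribution, produced by any method, whose plug-in bias
is negligible for every smooth loss?

\subsection{Model, Estimators, and Contributions}

Let $X$ take values in the torus $\T^d=(\R/\mathbb Z)^d$, the outcome $Y$ in $[0,1]^q$, and the
surrogate $\widehat Y$ in a fixed finite set. Here $d,q\ge1$. Put $V=(X,\widehat Y)$ and $D=d+q$.
Let $Q$ be the empirical measure of $V$ in the pooled sample of $n$ labeled and $N\ge n$ unlabeled
observations. An \emph{aligned estimator} is a data-dependent, possibly randomized probability
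measure $\kappa$ for $(V,Y)$ whose $V$-marginal is $Q$. It is built without knowledge of the loss,
and the analyst minimizes $\theta\mapsto\kappa\ell_\theta$. DA with any first-stage conditional
distribution is of this form.

We assume that all densities are bounded above and away from zero, that the conditional density
has $L_1$-smoothness $\alpha\ge0$, and that the scores have H\"older smoothness $\beta>0$. Define
\begin{equation}\label{eq:rho}
\sigma=\alpha+\beta,\qquad
\rho=\min\Big\{\frac\sigma d,\ \frac2d+\frac{\sigma-2}{D}\Big\},\qquad
\sigma^*=\frac d2+\frac{q\,(d-4)_+}{2d}.
\end{equation}
Then $\rho-1/2$ has the sign of $\sigma-\sigma^*$. In this model we make three contributions.

First, we construct an aligned estimator with error $n^{-1/2}+n^{-\rho}$, up to a logarithmic
factor on the second term. If $\sigma>\sigma^*$, it is efficient for every regular convex loss with
$\beta$-smooth score. The dimension is unrestricted. The case $\alpha=0$, in which no unknown
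function is assumed smooth, is included.

Second, we show that no aligned estimator has a better exponent, however large $N$ is. Below
$\sigma^*$, no first stage can have bias $O(n^{-1/2})$ uniformly, although the debiased estimator
is exactly unbiased. The outcome dimension does not affect the threshold when $d\le4$, and raises
it linearly when $d\ge5$.

Third, we show that first stages with bounded conditional densities have minimax exponent
$\min\{1/2,\sigma/D\}$. For $\sigma^*<\sigma<D/2$, efficient alignment is therefore possible, but
no such sampler is even uniformly root-$n$ accurate in mean absolute error.

\subsection{Related Literature}

The paper draws on three lines of work: semi-supervised inference, nonparametric imputation, and
the plug-in property.

Efficient debiased estimation for a given loss goes back to \citet{RRZ}. Recent treatments include
\citet{PPI}, \citet{Ji} and \citet{Xu}. \citet{vdL} obtain a plug-in form for a mean by calibrating
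the predictor. These procedures are tailored to the target. The aim of imputing once for unknown
analysts comes from multiple imputation \citep{Rubin,Meng}.

Kernel imputation is studied by \citet{Cheng} and \citet{WC}. A bias of order $n^{-2/d}$ is familiar
from matching \citep{AI}, and positive smoothers are known to saturate at second order
\citep{Korovkin}. Signed weights give a bias that is a product of two approximation errors
\citep{NHR,NR}. This leads to the condition $\alpha+\beta>d/2$, which also appears, with a propensity
score in place of the loss, in \citet{RTLV}. Our lower bound covers all imputation methods, linear
or not. Our upper bound shows that nonnegativity does not force saturation at $n^{-2/d}$.

\citet{BR} asked for one nonparametric estimator that can be plugged into many functionals. Positive
results such as \citet{GN} and \citet{Cho} use Donsker conditions. A H\"older ball is Donsker only for
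$\beta>D/2$, and $\sigma^*<D/2$ always. We know of no earlier determination of the exponent in
\eqref{eq:rho}.

Three of our tools have clear ancestors. The two-sided correction \eqref{eq:sandwich} is a form of
twicing \citep{NHR}. Sums of a narrow and a wide kernel are used for another purpose by
\citet{Haas}. Our lower bound uses polynomial duality in the tradition of \citet{LNS} and \citet{WY}.

\subsection{Organization and Notation}

Section~\ref{sec:est} defines the estimator and Section~\ref{sec:theory} states the results.
Section~\ref{sec:comp} compares them with other proposals, and Section~\ref{sec:concl} concludes.
The appendices contain the proofs.

We write $Z=(V,Y)$, $P$ for its law, and $p(y\mid v)$ for the conditional density. The labeled and
unlabeled empirical measures are $\Pn$ and $\QN$. For a function $f(x,y)$, put
$\vs(v)=\E[f(X,Y)\mid V=v]$. Let $\mu=Q\otimes dy$, with inner product $\langle\cdot,\cdot\rangle$.
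Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $N$, $P$ or $f$. Bounds are asserted for
all large $n$.

\section{Distributional Alignment with Nonnegative Weights}\label{sec:est}

\begin{assumption}[Sampling scheme]\label{as:samp}
$Z_1,\dots,Z_{n+N}$ are i.i.d.\ with law $P$, and $N\ge n$. We observe $Z_1,\dots,Z_n$ and
$V_{n+1},\dots,V_{n+N}$.
\end{assumption}

Nonnegativity is exactly what convexity requires. If a signed measure for $(X,Y)$ preserves the
convexity of $g(x,y)\theta^2$ for every smooth $g\ge0$, then it is nonnegative.

\subsection{A New Estimator}

Most of the imputed mass will sit on outcomes of labeled neighbors at distance about $n^{-1/d}$.
This creates a second-order bias. A small continuous component, at the coarser scale $n^{-1/D}$,
gives enough room to subtract that bias without producing negative mass.

Fix an integer $k\ge3$. Let $\lambda,h_0,r_0$ be integer powers of two within a factor two of
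$\log n$, $(\lambda^2/n)^{1/d}$ and $(\lambda^2/n)^{1/D}$. Set
\[
h=\lambda^3h_0,\qquad r=\lambda r_0,\qquad \eps=\lambda(h/r)^2 .
\]
Then $h/r_0\to0$ and $\eps\to0$. The dyadic cubes of sides $h_0$ and $h$ in $\T^d$ are called
\emph{bins} and \emph{blocks}. Those of sides $r_0$ and $r$ in $\T^d\times[0,1]^q$ are called
\emph{cells} and \emph{patches}. Each is crossed with one value of the surrogate, and all kernels
below vanish between different surrogate values. We identify a kernel with its integral operator,
taken with respect to $Q$ in Step 1 and $\mu$ in Step 3.

\paragraph{Step 1: a symmetric kernel without drift.}
On each block, define $W=(1+\varpi)h_0^d/Q(I)$ on its bins $I$. Here $\varpi$ is the polynomial of
degree at most three in each coordinate for which $\int\phi W\,dQ=\int\phi\,dx$ over the block for
all such polynomials $\phi$. For each block center $u$, let $B_u$ be the tensor-product quadratic
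B-spline centered at $u$, with knot spacing $h$ and $\sum_uB_u=1$. Put
\begin{align*}
K(v,v')&=h^{-d}W(v)W(v')\sum_uB_u(x)B_u(x'),\\
T(v,v')&=\frac{\{1-\lambda^{-2}W(v)\}\{1-\lambda^{-2}W(v')\}}{\int_I(1-\lambda^{-2}W)\,dQ}
\quad\text{if $v,v'$ lie in the same bin $I$},
\end{align*}
and $T=0$ otherwise. Let $\Gamma g(v)=\int T(v,v')\{g(v')-g(v)\}\,Q(dv')$. Let $\Pi_1$ be the
$L_2(Q)$ projection onto blockwise affine functions. With $W$ acting by multiplication, define
\begin{equation}\label{eq:M}
M=\Id+\lambda^{-2}(K-W)+(\Id-\Pi_1)\Gamma(\Id-\Pi_1).
\end{equation}
Lemma~\ref{lem:M} shows that $M$ has a nonnegative symmetric kernel.

\paragraph{Step 2: the atoms.}
Suppose bin $I$ contains $n_I$ labeled and $N_I$ pooled observations. Let $F_I$ be the empirical
law of its labeled outcomes, and let $I(v)$ be the bin of $v$. Define
\begin{equation}\label{eq:atoms}
F^{\rm at}(\cdot\mid v)=F_{I(v)}+\sum_I\gamma_{I,v}\frac{Q(I)}{n_I}
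\sum_{i\le n:\,V_i\in I}M(v,V_i)\{\delta_{Y_i}-F_{I(v)}\},
\end{equation}
where $\gamma_{I,v}=(1-1/N_I)/(1-1/n_I)$ if $I=I(v)$, and $\gamma_{I,v}=1$ otherwise.

\paragraph{Step 3: the continuous component.}
Let $\{\chi_A\}$ be a smooth partition of unity indexed by patches. We take $\chi_A$ supported in
the threefold dilate of $A$, with derivatives of order $j$ bounded by a multiple of $r^{-j}$. Let
$\Pi g=\sum_A\chi_A\,g_A$, where $g_A$ is the least squares fit to $g$ in $L_2(\mu|_A)$ by a
polynomial of degree less than $k$. Let $E_1$ be $\mu$-averaging over cells, and let $M$ act on $v$
with $y$ fixed. With adjoints taken in $L_2(\mu)$, set
\[
\Lambda=(1-\eps)M+\eps E_1-\Id,\qquad
G=\eps E_1-\Lambda\Pi-\Pi^*\Lambda+\Pi^*\Lambda\Pi .
\]
Both are self-adjoint, and
\begin{equation}\label{eq:sandwich}
(1-\eps)M+G=\Id+(\Id-\Pi)^*\Lambda(\Id-\Pi).
\end{equation}
Finally, put $\widehat g(z)=n^{-1}\sum_{i\le n}G(z,Z_i)$ and
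\begin{equation}\label{eq:Fhat}
\widehat F(dy\mid v)=(1-\eps)F^{\rm at}(dy\mid v)
+\Big\{\eps+\widehat g(v,y)-\int\widehat g(v,y')\,dy'\Big\}dy .
\end{equation}
This has total mass one. If a step is undefined, or if \eqref{eq:Fhat} fails to be nonnegative at
some pooled $v$, we use the uniform law instead. The estimator is
$\widehat\kappa=Q\otimes\widehat F$. It imputes at all pooled observations, labeled ones included.

\subsection{Illustrative Examples}

\begin{example}[Means]\label{ex:mean}
For $\ell_\theta=(\theta-f(X,Y))^2/2$, the target is $Pf$ and the aligned $M$-estimator is
$\kappa f$. Our minimax results are stated for this family.
\end{example}

\begin{example}[Robust regression]
Consider Huber or expectile regression of a smooth index of $Y$ on smooth periodic functions of $X$.
The score is Lipschitz, so $\beta=1$. For $d\le3$ and any $q$, a conditional density of bounded
variation ($\alpha=1$) gives $\sigma>\sigma^*$. Jumps are allowed.
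\end{example}

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Regularity Conditions}

For $g$ on $\T^d\times\R^q$, let $\Delta_ug=g(\cdot+u)-g$. For $\nu\ge0$ and $e\in\{1,\infty\}$, define
\[
\|g\|_{\nu,e}=\|g\|_e+\sup_{u\neq0}|u|^{-\nu}\|\Delta_u^{\lfloor\nu\rfloor+1}g\|_e,
\]
where $\|\cdot\|_1$ is the Lebesgue $L_1$ norm and $\|\cdot\|_\infty$ is the supremum norm. The
scores range over the H\"older--Zygmund ball $\mathcal F_\beta=\{f:\|f\|_{\beta,\infty}\le1\}$.

\begin{assumption}[Overlap]\label{as:over}
The density of $V$, with respect to Lebesgue times counting measure, takes values in $[1/L,L]$. So
does $p(y\mid v)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For each $\widehat y$, the function $(x,y)\mapsto p(y\mid x,\widehat y)$ has an extension to
$\T^d\times\R^q$ with $\|\cdot\|_{\alpha,1}\le L$.
\end{assumption}

Let $\mathcal P_\alpha$ be the set of laws satisfying both assumptions. The constant $L$ is fixed
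and large enough in terms of $\alpha,d,q$ and the number of surrogate values.
Assumption~\ref{as:smooth} is weaker than H\"older smoothness of order $\alpha$, and is vacuous for
$\alpha=0$. The density of $V$ is unknown and may be arbitrarily rough.
Assumption~\ref{as:samp} is maintained throughout.

\subsection{Asymptotic Theory}

With $b_n=N/(n+N)$, the debiased estimator that knows the true conditional distribution is
\[
\psi_n(f)=Q\vs+\Pn(f-\vs)=\Pn f+b_n(\QN-\Pn)\vs .
\]

\begin{theorem}[Upper Bound]\label{thm:up}
Let $0\le\alpha<k$ and $0<\beta<k$. For some constant $C$,
\[
\sup_{P\in\mathcal P_\alpha}\sup_{f\in\mathcal F_\beta}\E|\widehat\kappa f-Pf|
\lesssim n^{-1/2}+(\log n)^Cn^{-\rho}.
\]
If $\sigma>\sigma^*$, then $\sqrt n\sup_{f\in\mathcal F_\beta}\E|\widehat\kappa f-\psi_n(f)|\to0$ for
each $P\in\mathcal P_\alpha$. This convergence is uniform over $\mathcal P_\alpha$ when $\alpha>0$.
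\end{theorem}

The estimator does not use $\alpha$, $\beta$ or $L$. One construction serves all smoothness levels
below $k$.

\begin{theorem}[Efficiency for Convex Losses]\label{thm:M}
Let $0\le\alpha<k$, $0<\beta<k$, $\sigma>\sigma^*$, $P\in\mathcal P_\alpha$ and $b_n\to b$. Let
$\ell_\theta(x,y)$ be convex in a Euclidean parameter $\theta$, and bounded for each $\theta$.
Suppose that near $\theta_0$ it has a gradient $s_\theta$ whose coordinates are uniformly bounded in
$\|\cdot\|_{\beta,\infty}$. Suppose also that
$P(\ell_{\theta_0+t}-\ell_{\theta_0})=t^\top Ht/2+o(|t|^2)$ with $H$ positive definite. Then
$\widehat\kappa\ell_\theta$ is convex, and its minimizers satisfy
\[
\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N(0,H^{-1}\Omega H^{-1}),\qquad
\Omega=\Var(s_{\theta_0})-b\Var(\E[s_{\theta_0}\mid V]).
\]
\end{theorem}

This is the covariance in Theorem 3.1 of \citet{FLMP}, and it is the efficiency bound of
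\citet[Theorem 4.1]{Xu}. No no-bias or Donsker condition is assumed.

\subsection{Limits of Distributional Alignment}

Write $\mathcal R_n(\kappa)=\sup_{P\in\mathcal P_\alpha}\sup_{f\in\mathcal F_\beta}\E|\kappa f-Pf|$.
The supremum over $f$ is outside the expectation, so each analyst is judged on one score only.

\begin{theorem}[Minimax Exponent]\label{thm:low}
For all $\alpha\ge0$ and $\beta>0$, uniformly in $N\ge n$,
\[
\inf_{\kappa\ \mathrm{aligned}}\mathcal R_n(\kappa)=n^{-\min\{1/2,\rho\}+o(1)}.
\]
If $\sigma<\sigma^*$, the lower bound holds already for the worst-case bias
$\sup_{P,f}|\E\kappa f-Pf|$.
\end{theorem}

Fix $\bar B_n\to\infty$ with $\bar B_n=n^{o(1)}$. Call an aligned estimator \emph{diffuse} if
$\kappa\le\Pn/2+\bar B_n\mu$ as measures. DA is diffuse whenever its first stage has a conditional
density bounded by $\bar B_n$.

\begin{theorem}[Diffuse Samplers]\label{thm:diff}
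For all $\alpha\ge0$ and $\beta>0$, uniformly in $N\ge n$,
\[
\inf_{\kappa\ \mathrm{diffuse}}\mathcal R_n(\kappa)=n^{-\min\{1/2,\sigma/D\}+o(1)}.
\]
\end{theorem}

The rise of the threshold above $d/2$ is not caused by measuring smoothness in $L_1$.

\begin{proposition}[H\"older Densities]\label{prop:hold}
Replace $\|\cdot\|_{\alpha,1}$ by $\|\cdot\|_{\alpha,\infty}$ in Assumption~\ref{as:smooth}. If
$\sigma>2$, every aligned estimator has worst-case bias
$\gtrsim n^{-2/d-(\sigma-2)(d+2)/\{d(D+2)\}}$.
\end{proposition}

For H\"older densities and $d\ge5$, the root-$n$ threshold thus lies between
$d/2+q(d-4)/(2d+4)$ and $\sigma^*$. We do not locate it within this interval.

\begin{remark}[Scope]
The lower bounds are minimax statements, and the least favorable pair $(P,f)$ changes with $n$. At
$\sigma=\sigma^*$ we obtain the exponent $1/2$, but do not decide whether efficiency is attainable.
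\end{remark}

\section{Comparisons with Existing Proposals}\label{sec:comp}

\subsection{Debiased Alignment and PPI}

For a fixed conditional distribution $F$, debiased DA integrates the loss against the signed measure
$\Pn+b_n(\QN-\Pn)\otimes F$. Its $V$-marginal is $Q$. It is unbiased, with variance $O(1/n)$, for
every bounded $f$. It differs from an aligned estimator only in being signed, so
Theorem~\ref{thm:low} measures the cost of nonnegativity. One can also avoid that cost by
reweighting the labeled sample, but the result is no longer a completion of the observed data.

\subsection{Agentic Economic Modeling and Generative First Stages}

As described by \citet{FLMP}, agentic economic modeling uses the measure $\QN\otimes F$ with an
estimated $F$. Our lower bound covers it. The proof needs only that the $X$-marginal puts nonrandom
weights on the observed covariates, with at most $1/(2n)$ on each labeled one.

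Theorem~\ref{thm:diff} bears on the choice of generator. With $d=3$, $q=9$ and $\sigma=2$, our
estimator is efficient, while the best diffuse sampler has worst-case error $n^{-1/6+o(1)}$. In this
regime a generator has to concentrate its mass near the outcomes it was trained on.

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:samp}, \ref{as:over} and \ref{as:smooth}, one conditional distribution can
be reusable, convexity preserving and efficient when $\alpha+\beta>\sigma^*$. None attains the
root-$n$ minimax rate when $\alpha+\beta<\sigma^*$. Covariate supports with a boundary, densities
that vanish, and the exact threshold for H\"older densities remain open.

\appendix

\section{Proof of the Upper Bounds}

In this appendix, distances are in the maximum norm. Consider the events
\begin{align*}
\mathcal E_1&:\quad h_0^d/(2L)\le Q(I)\le2Lh_0^d\quad\text{for all bins }I,\\
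\mathcal E_2&:\quad |n_I/\{nQ(I)\}-1|\le\lambda^{-1/4}\quad\text{for all bins }I,\\
\mathcal E_3&:\quad 1/(2L)\le\Pn(A)/\mu(A)\le2L\quad\text{for all cells }A.
\end{align*}
There are $O(n)$ bins and cells, each with expected labeled count $\asymp\lambda^2$. By Chernoff's
inequality, $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability
$\lesssim ne^{-c\lambda^{3/2}}$, which is smaller than any power of $1/n$.

Given $Q$, the labeled units are a simple random sample from the pool, and their outcomes are
independent with densities $p(\cdot\mid V_i)$. Given $Q$ and the counts $(n_I)$, the bins carry
independent simple random samples. We write $\E^*$ for expectation given $Q$ and $(n_I)$.

We use one elementary fact. Split a cube into sufficiently many equal subcubes, and suppose a
measure gives each of them mass comparable to its volume. Then
$\int\phi^2\asymp\mathrm{volume}\times\sup\phi^2$ for polynomials $\phi$ of bounded degree. Indeed,
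$|\phi|$ exceeds half its maximum on a subcube of proportional side. On $\mathcal E_1$ this applies
to blocks and patches. Hence the kernel of $\Pi_1$ is $O(h^{-d})$, with gradient $O(h^{-d-1})$ inside
a block. Likewise,
\begin{equation}\label{eq:Pi}
|\partial_z^j\Pi(z,z')|\lesssim r^{-D-j}\,1\{|z-z'|\le2r\}\qquad(j\le2).
\end{equation}
In particular, $\Pi$ is bounded on $L_1(\mu)$ and on $L_\infty(\mu)$.

\begin{lemma}[The Kernel $M$]\label{lem:M}
On $\mathcal E_1$, $M$ has a symmetric nonnegative kernel, supported on $|x-x'|\le3h$, with
$\int M(v,v')Q(dv')=1$ and $\int(x'-x)M(v,v')Q(dv')=0$. If $E_0$ denotes $Q$-averaging over bins and
$M'=M-E_0$, then
\begin{equation}\label{eq:Mprime}
|M'(v,v')|\lesssim\lambda^{-2}\big[h_0^{-d}1\{I(v)=I(v')\}+h^{-d}1\{|x-x'|\le3h\}\big].
\end{equation}
\end{lemma}

\begin{proof}
The measure equal to $\{h_0^d/Q(I)\}Q$ on each bin $I$ gives every bin its Lebesgue mass. On a block
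it therefore integrates a polynomial $\phi$ with error $O(\lambda^{-3}h^d\sup|\phi|)$. The polynomial
$\varpi$ is the Riesz representer of this error, so $|\varpi|\lesssim\lambda^{-3}$ and $W\asymp1$.

On each block, $B_u$ and $(x-u)B_u$ have degree at most three in each coordinate. Thus
$\int B_uW\,dQ=h^d$ and $\int(x-u)B_uW\,dQ=0$. Also $\sum_uB_u=1$ and $\sum_u(u-x)B_u(x)=0$. It follows
that $\int K(v,v')Q(dv')=W(v)$ and $\int(x'-x)K(v,v')Q(dv')=0$. The last term of \eqref{eq:M} acts
within blocks and annihilates affine functions there. This proves the two moment identities.

Since $\Gamma=T-\Id+\lambda^{-2}W$, we have
\[
M=T+\lambda^{-2}K+R,\qquad R=-\Gamma\Pi_1-\Pi_1\Gamma+\Pi_1\Gamma\Pi_1 .
\]
The operator $\Gamma$ is self-adjoint and takes differences within bins. So the kernel of
$\Gamma\Pi_1$ is $O(h_0h^{-d-1})$. Hence $R$ is symmetric, is $O(\lambda^{-3}h^{-d})$, and vanishes
between blocks. Within a block $K\gtrsim h^{-d}$, because $B_u\ge2^{-d}$ on the block of $u$.
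Therefore $\lambda^{-2}K+R\ge0$. Finally, $T=\{1+O(\lambda^{-2})\}E_0$ and $K\lesssim h^{-d}$, which
gives \eqref{eq:Mprime}.
\end{proof}

By Taylor's theorem, the lemma implies
\begin{equation}\label{eq:second}
|(M-\Id)g(z)|\lesssim h^2\sup_{|z'-z|\le3h}|\partial^2g(z')| .
\end{equation}

\begin{lemma}[Nonnegativity and Means]\label{lem:pos}
On $\mathcal E$, the measure \eqref{eq:Fhat} is nonnegative. On $\mathcal E_1\cap\mathcal E_2$, the
measure $\E^*F^{\rm at}(\cdot\mid v)$ has density $Mp$. On $\mathcal E_1$, the operators $\Lambda\Pi$
and $G$ have norm $O(\eps)$ on $L_1(\mu)$ and on $L_\infty(\mu)$.
\end{lemma}

\begin{proof}
We may replace $M$ by $M'$ in \eqref{eq:atoms}, because the terms involving $E_0$ sum to zero. The
coefficient of $\delta_{Y_i}$ is nonnegative if $V_i\notin I(v)$. If $V_i\in I(v)$, it equals
$\{1+O(\lambda^{-2})\}/n_{I(v)}$ by \eqref{eq:Mprime}. So $F^{\rm at}\ge0$.

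We have $\E^*F_{I(v)}=E_0p(\cdot\mid v)$. The term of bin $I$ in \eqref{eq:atoms} has mean
\[
\int_IM'(v,v')\{p(\cdot\mid v')-E_0p(\cdot\mid v)\}\,Q(dv').
\]
For $I\ne I(v)$ this follows from independence across bins. For $I=I(v)$ it holds because a sample
covariance with divisor $n_I-1$ is unbiased for the finite-population covariance with divisor
$N_I-1$. Summing over $I$ and using $M'1=0$ gives the mean $E_0p+M'p=Mp$.

By \eqref{eq:Pi} and \eqref{eq:second}, the kernel of $\Lambda\Pi$ is at most a multiple of
$\{(h/r)^2+\eps r_0/r\}r^{-D}=2\eps\lambda^{-1}r^{-D}$. It vanishes for $|z-z'|>3r$. Since
$\Pi^*\Lambda=(\Lambda\Pi)^*$,
\[
|(G-\eps E_1)(z,z')|\lesssim\eps\lambda^{-1}r^{-D}\,1\{|z-z'|\le5r\}.
\]
This gives the norm bounds. On $\mathcal E$ it also gives
$\widehat g(z)=\eps\Pn(A)/\mu(A)+O(\eps/\lambda)$, where $A$ is the cell of $z$. Hence
$\widehat g\ge\eps/(3L)$ by $\mathcal E_3$, and $\int\widehat g(v,y)\,dy=\eps\{1+o(1)\}$ by
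$\mathcal E_2$. The density in \eqref{eq:Fhat} is therefore positive.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Let $\|f\|_{\beta,\infty}\le2$ and $\mathcal B=\langle(\Id-\Pi)f,\Lambda(\Id-\Pi)p\rangle$. Then
\[
\E\big[|\mathcal B|1_{\mathcal E_1}\big]\lesssim\lambda^3(h^\sigma+h^2r^{\sigma-2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $(g,\nu,e)$ be $(f,\beta,\infty)$ or $(p,\alpha,1)$. Take a smooth, compactly
supported probability density $J$ on $\R^D$, and set
\[
J_tg=g+(-1)^{k+1}\int\Delta_{tu}^kg\,J(u)\,du,\qquad S_t=J_t^2 .
\]
Then $J_t$ is convolution with a smooth, compactly supported kernel of scale $t$. As $k>\nu$, both
$\|g-J_tg\|_e$ and $\|g-S_tg\|_e$ are $O(t^\nu)$.

Let $\mathcal D_{j,t}g(z)$ be the supremum of the order-$j$ derivatives of $g$ within distance $5t$
of $z$. The factorization $S_t-S_{2t}=(J_t+J_{2t})(J_t-J_{2t})$ bounds
$\mathcal D_{j,t}(S_t-S_{2t})g$ by a multiple of $t^{-j}$ times a local average of
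$|(J_t-J_{2t})g|$. Thus
\begin{equation}\label{eq:env}
\|\mathcal D_{j,t}(S_t-S_{2t})g\|_e\lesssim t^{\nu-j},\qquad
\|\mathcal D_{k,r}S_rg\|_e\lesssim r^{\nu-k}.
\end{equation}
The second bound follows by writing $S_r=S_1+\sum_{r\le t<1}(S_t-S_{2t})$ over dyadic $t$. Decompose
$g=\sum_tg^{(t)}$ over dyadic $t\in[h/2,r]$, where
\[
g^{(h/2)}=g-S_hg,\qquad g^{(t)}=(S_t-S_{2t})g\ \ (h\le t<r),\qquad g^{(r)}=S_rg .
\]

\emph{Step 2.} For a possibly random function $u$, let $[u]_1=\E[1_{\mathcal E_1}\mu|u|]$. Let
$[u]_\infty$ be the essential supremum of $\|u\|_{L_\infty(\mu)}$ over $\mathcal E_1$. For nonrandom
$u$, Assumption~\ref{as:over} gives $[u]_e\lesssim\|u\|_e$. We claim that
\begin{equation}\label{eq:pieces}
[(\Id-\Pi)g^{(t)}]_e\lesssim t^\nu,\qquad
[\Lambda(\Id-\Pi)g^{(t)}]_e\lesssim\lambda(h/t)^2t^\nu .
\end{equation}

Let $t<r$. The first bound holds because $\Pi$ is bounded. For the second, write
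\[
\Lambda(\Id-\Pi)=(1-\eps)(M-\Id)+\eps(E_1-\Id)-\Lambda\Pi .
\]
The last two operators have norm $O(\eps)$, and $\eps\le\lambda(h/t)^2$. The first is controlled by
\eqref{eq:second} and \eqref{eq:env} if $t\ge h$. If $t=h/2$, it suffices that $M$ is a contraction.

Let $t=r$ and fix $z$. Near $z$, the operator $\Pi$ reproduces the Taylor polynomial of $g^{(r)}$ at
$z$ of degree $k-1$. By \eqref{eq:Pi}, the derivatives of $(\Id-\Pi)g^{(r)}$ of order $j\le2$ are
therefore $O(r^{k-j}\mathcal D_{k,r}g^{(r)}(z))$ within distance $r$ of $z$. Both bounds now follow
from \eqref{eq:second} and \eqref{eq:env}.

\emph{Step 3.} Expand $\mathcal B$ into the $O(\lambda^2)$ terms
$\langle(\Id-\Pi)f^{(t)},\Lambda(\Id-\Pi)p^{(t')}\rangle$. Since $\Lambda$ is self-adjoint, we may
apply it to the piece with the larger scale $\bar t=\max\{t,t'\}$. By \eqref{eq:pieces}, the
expected absolute value of the term on $\mathcal E_1$ is $O(\lambda h^2\bar t^{\,\sigma-2})$. This is
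largest at an endpoint of $[h/2,r]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
For a function of $x$ alone, $\widehat\kappa f=Qf=\psi_n(f)$. We may therefore subtract
$\int_{[0,1]^q}f(x,y)\,dy$ from $f$, and assume that this integral vanishes and
$\|f\|_{\beta,\infty}\le2$. The event $\mathcal E^c$ contributes a negligible amount, because all
estimators involved are bounded.

Write $(Q\otimes F^{\rm at})f=U+U'$, where $U$ comes from the first term of \eqref{eq:atoms}. We have
$\langle f,p\rangle=Q\vs$. By Lemma~\ref{lem:pos} and \eqref{eq:sandwich}, on $\mathcal E$,
\begin{equation}\label{eq:dec}
\widehat\kappa f-Q\vs=\mathcal B+(1-\eps)(U-\E^*U)+(1-\eps)(U'-\E^*U')
+\{\Pn Gf-\langle Gf,p\rangle\}.
\end{equation}
Lemma~\ref{lem:bias} bounds the mean absolute value of $\mathcal B$ by $(\log n)^Cn^{-\rho}$.

Given $Q$ in $\mathcal E_1$, the last term of \eqref{eq:dec} is a centered sample mean of a function
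bounded by $O(\eps)$. Its variance is $O(\eps^2/n)$.

Next condition on $Q$ and $(n_I)$ in $\mathcal E_1\cap\mathcal E_2$. By \eqref{eq:Mprime}, replacing
the whole labeled sample of one bin changes $U'$ by $O(\lambda^{-2}h_0^d)$. There are $O(h_0^{-d})$
independent bins. The Efron--Stein inequality bounds the variance of $U'$ by
$O(\lambda^{-4}h_0^d)=O(\lambda^{-2}/n)$.

For $V_i\in I$, let $w_i=Q(I)/n_I$. Let $f_I(y)$ be the $Q$-average of $f(\cdot,y)$ over $I$, and let
$\vs_I=\E[\vs\mid V\in I]$. Put $e_i=f_I(Y_i)-f(Z_i)+\vs(V_i)-\vs_I$. Then
\[
U-\E^*U=\Pn(f-\vs)+\sum_i(w_i-1/n)(f-\vs)(Z_i)+\Big\{\sum_iw_ie_i-\E^*\sum_iw_ie_i\Big\}.
\]
Given all the $V_i$, the middle sum has independent centered terms. Its variance is
$O(\lambda^{-1/2}/n)$ on $\mathcal E_2$. The last term is a stratified sampling error. Its second
moment on $\mathcal E_1\cap\mathcal E_2$ is $O(\omega_n/n)$, where
\[
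\omega_n=\sup_{u\in\R^d,\,|u|\le h_0}\Big\{\|\Delta_{(u,0)}f\|_\infty
+\sum_{\widehat y}\|\Delta_{(u,0)}p(\cdot\mid\cdot,\widehat y)\|_1\Big\}.
\]
Here we used $\E(\vs-\vs_{I(V)})^2\lesssim\E|\vs-\vs_{I(V)}|\lesssim\omega_n$.

The sequence $\omega_n$ is uniformly bounded. Approximation by $S_tf$ shows that its first term
tends to zero uniformly in $f$. The same argument handles the second term uniformly in $P$ if
$\alpha>0$. If $\alpha=0$, the second term tends to zero for each $P$, by continuity of translation
in $L_1$. We conclude that
\[
\E|\widehat\kappa f-\psi_n(f)|\lesssim(\log n)^Cn^{-\rho}
+n^{-1/2}\big(\eps+\lambda^{-1/4}+\omega_n^{1/2}\big).
\]
Since $\E|\psi_n(f)-Pf|\lesssim n^{-1/2}$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Convexity holds because $\widehat\kappa\ge0$. For fixed $u$, the function
\[
f_{n,u}=\sqrt n(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})=\int_0^1u^\top s_{\theta_0+tu/\sqrt n}\,dt
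\]
lies in a fixed multiple of $\mathcal F_\beta$. It converges boundedly to $u^\top s_{\theta_0}$,
since a differentiable convex function has a continuous gradient. By Theorem~\ref{thm:up},
\[
n\widehat\kappa(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})
=\tfrac12u^\top Hu+u^\top\mathcal S_n+o_p(1),\qquad
\mathcal S_n=\sqrt n\{\psi_n(s_{\theta_0})-Ps_{\theta_0}\}.
\]
The central limit theorem gives $\mathcal S_n\rightsquigarrow N(0,\Omega)$. Convex random functions
that have this expansion at each fixed $u$, with $\mathcal S_n=O_p(1)$ and $H$ positive definite,
have minimizers $-H^{-1}\mathcal S_n+o_p(1)$ \citep[Basic Corollary]{HP}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:diff}]
Use the construction with $\eps=1$ and $k>\max\{\alpha,\beta\}$. Revert to the uniform law if the
density exceeds $\bar B_n$. The proof of Lemma~\ref{lem:pos} shows that on $\mathcal E$ the density
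lies in $[0,3L]$. Only the first and last terms of \eqref{eq:dec} remain, and the last is
$O(n^{-1/2})$ in mean absolute value. Since $\Lambda=E_1-\Id$ is bounded, the first inequality in
\eqref{eq:pieces} gives $\E[|\mathcal B|1_{\mathcal E_1}]\lesssim\lambda^2r^\sigma$.
\end{proof}

\section{Proof of the Lower Bounds}

We draw the law and the score together at random. The posterior mean of the score will have a
quadratic well around each isolated labeled point, and will be nonnegative elsewhere. The labeled
empirical measure sits at the bottom of these wells and is unbiased. An aligned estimator cannot
place enough mass there.

In this appendix, distances are Euclidean and $r$ is a new scale. Fix $\gamma\in(1/D,1/d]$ and a
dyadic $r\in[n^{-\gamma},2n^{-\gamma})$. Put
\[
m=nr^D,\qquad \eta=r^q(nr^d)^{1/2}\log n .
\]
Then $nr^d\ge1$, $m\to0$ polynomially, and $\eta\le m\log n$.

\begin{lemma}[Bias at Scale $r$]\label{lem:low}
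Let $\alpha\le D$.
\begin{enumerate}
\item[(i)] If $\eta\,(nr^d)^{2/d}\to0$, every aligned estimator has worst-case bias
$\gtrsim n^{-2/d}r^{\sigma-2}$.
\item[(ii)] Every diffuse estimator has worst-case bias $\gtrsim r^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), set $\iota=1$ and $\delta=c_1n^{-1/d}/r$, with a small constant $c_1$ chosen in Step 4.
In case (ii), set $\iota=0$ and $\delta=1$. In both cases $\eta=o(\delta^2)$.

\emph{Step 1: the prior.} Let $X$ be uniform, and let $\widehat Y$ be uniform and independent of
$(X,Y)$. We suppress $\widehat Y$. Choose $\lceil r^{\alpha-D}/4\rceil$ dyadic cubes $A$ of side $r$
in $\{y_1\le1/2\}$, and call them active. Their total volume is $\mathsf v\asymp r^\alpha$.

Take smooth $\chi_0,\chi:(0,1)^D\to[0,1]$ with compact support, such that $\chi=1$ on the support of
$\chi_0$ and $\int\chi_0^2\ge0.9$. Let $\Xi=[-1,1]^{d+3}$ and
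\[
\phi=c_0\,(\chi,\ \chi_0,\ \chi_0x_1,\dots,\chi_0x_d,\ \chi_0|x|^2),
\]
where $c_0>0$ makes $|\xi^\top\phi|\le1/4$ on $\Xi$. A subscript $A$ denotes a function rescaled to
the cube $A$. Let $\bar\phi_A(x)=\int\phi_A(x,y)\,dy$. Let $j\le4$ be a smooth probability density
with compact support in $(1/2,1)\times(0,1)^{q-1}$. For $\xi=(\xi_A)$ with $\xi_A\in\Xi$, define
\[
p_\xi(y\mid x)=1+\sum_A\xi_A^\top\{\phi_A(x,y)-\bar\phi_A(x)j(y)\}.
\]
At most $r^{-q}/2$ active cubes lie over a given $x$. So $p_\xi$ is a conditional density with values
in $[1/2,3/2]$. With $l=\lfloor\alpha\rfloor+1$,
\[
\|\Delta_u^l(p_\xi-1)\|_1\lesssim\mathsf v\min\{1,(|u|/r)^l\}\lesssim|u|^\alpha .
\]
Hence the law $P_\xi$ belongs to $\mathcal P_\alpha$. Draw the $\xi_A$ independently, with density
proportional to $\exp(m\,\xi_A^\top\!\int\phi)$ on $\Xi$.

\emph{Step 2: the posterior.} Fix $A$. Let $p^{(A)}$ be $p_\xi$ with $\xi_A$ set to zero, and let
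$R_i=\bar\phi_A(X_i)j(Y_i)/p^{(A)}(Y_i\mid X_i)$. Given the data and $\xi_{-A}$, the density of
$\xi_A$ at $\zeta\in\Xi$ is proportional to
\[
e^{m\zeta^\top\!\int\phi}\;\mathcal G_A(\zeta)\prod_{i\le n}(1-\zeta^\top R_i),\qquad
\mathcal G_A(\zeta)=\prod_{i\le n:\,Z_i\in A}\{1+\zeta^\top\phi_A(Z_i)\}.
\]
Given $\xi$, the $R_i$ are i.i.d.\ and $O(r^q)$. They are nonzero with probability at most $r^d$, and
have mean $r^D\int\phi+O(r^{D+q})$. Let $\mathcal H_A$ be the event that $A$ contains at most $K_0$
labeled points and
\[
\Big|\sum_iR_i-m\!\int\!\phi\Big|+\sum_i|R_i|^2\le C_0\eta .
\]
This event depends only on the data and $\xi_{-A}$. The count exceeds $K_0$ with probability at most
$(2m)^{K_0+1}$. By this and Bernstein's inequality, we can fix $K_0$ and $C_0$ so that
$\sum_A\Pr(\mathcal H_A^c)$ is below any prescribed power of $1/n$. We choose them, independently of
$c_1$, so that this sum is $o(\delta^2\mathsf v)$.

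On $\mathcal H_A$, the product over $i$ cancels the prior factor up to $e^{O(\eta)}$. The posterior
density with respect to the uniform law on $\Xi$ is then
\begin{equation}\label{eq:post}
\{1+O(\eta)\}\,\mathcal G_A(\zeta)/\bar{\mathcal G}_A ,
\end{equation}
where the bar denotes the uniform average over $\Xi$.

\emph{Step 3: the score.} Let $\zeta^0=(-1/c_0,0,\dots,0)$, so that
$1+\zeta^{0\top}\phi=1-\chi$. This point lies outside $\Xi$. Still, polynomials of degree at most
$K_0$ form a finite-dimensional subspace of $L_2(\Xi)$. So there is a fixed vector of polynomials
$\Psi$ with
\begin{equation}\label{eq:extrap}
\overline{\Psi\mathcal G}=\nabla\mathcal G(\zeta^0)
\quad\text{for every polynomial $\mathcal G$ of degree at most $K_0$.}
\end{equation}
Let $\mathbf e(x)=c_0^{-1}(0,\ \iota|x|^2-\delta^2,\ -2\iota x,\ \iota)$. Then
$\mathbf e(x)^\top\phi(x',y')=\chi_0(x',y')(\iota|x-x'|^2-\delta^2)$. Define
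\[
f_\xi=c_2r^\beta\sum_Af_A,\qquad
f_A=\chi_{0,A}\,\{\mathbf e_A^\top\Psi(\xi_A)+C_1\eta\}.
\]
The $f_A$ are uniformly smooth bumps of scale $r$ with disjoint supports. Thus
$f_\xi\in\mathcal F_\beta$ if $c_2$ is small.

Let $\Phi_A$ be the conditional mean of $f_A$ given the data and $\xi_{-A}$. Take $C_1$ large. By
\eqref{eq:post} and \eqref{eq:extrap}, on $\mathcal H_A$,
\begin{equation}\label{eq:Phi}
\Phi_A(z)=\chi_{0,A}(z)\Big\{\sum_{i:\,Z_i\in A}a_i\Big(\frac{\iota|x-X_i|^2}{r^2}-\delta^2\Big)
+\varrho_A(z)\Big\},\qquad0\le\varrho_A\le2C_1\eta,
\end{equation}
where
\[
a_i=\chi_{0,A}(Z_i)\prod_{i'\ne i:\,Z_{i'}\in A}\{1-\chi_A(Z_{i'})\}\Big/\bar{\mathcal G}_A .
\]
Set $a_i=0$ if $Z_i$ lies in no active cube, or if $\mathcal H_A$ fails for its cube. We have
$0\le a_i\le2^{K_0}$. On $\mathcal H_A$, $a_i=\chi_{0,A}(Z_i)$ if $Z_i$ is the only labeled point in
$A$. If $a_i>0$, every other labeled point in $A$ has $\chi_A<1$ and hence $\chi_{0,A}=0$.
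Therefore, on $\mathcal H_A$,
\begin{align}
\Pn\Phi_A&\le-\frac{\delta^2}{n}\sum_{i:\,Z_i\in A}a_i\chi_{0,A}(Z_i)+2C_1\eta\,\Pn(A),\label{eq:PnPhi}\\
\kappa\Phi_A&\ge-\delta^2\sum_{i:\,Z_i\in A}a_i\,\kappa(O_i),\qquad
O_i=A\cap\{\iota|x-X_i|\le\delta r\}.\notag
\end{align}
The second line is where $\kappa\ge0$ is used.

\emph{Step 4: the bias.} Given $\xi$, $\Pn f_\xi$ is unbiased for $P_\xi f_\xi$. Given the data,
$\kappa$ is independent of $\xi$. Averaging over the prior and the data therefore gives
\begin{align}
\frac{\E(\kappa f_\xi-P_\xi f_\xi)}{c_2r^\beta}&=\sum_A\E(\kappa-\Pn)\Phi_A\notag\\
&\ge\delta^2\,\E\sum_{i\le n}a_i\Big\{\frac{\chi_{0,A}(Z_i)}n-\kappa(O_i)\Big\}-o(\delta^2\mathsf v),
\label{eq:avgbias}
\end{align}
where $A$ is the cube of $Z_i$ in the last sum.

The prior mean of $\xi_A$ is $O(m)$, so $Z_i$ has marginal density $1+O(m)$ on active cubes. Given
$\xi$ and $Z_i$, it shares its cube with another labeled point with probability $O(m)$. Hence
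\[
\E\sum_ia_i\chi_{0,A}(Z_i)/n\ge\{0.9-o(1)\}\mathsf v,\qquad
\E\sum_ia_i/n\le\{1+o(1)\}\mathsf v .
\]
Next, $\kappa(O_i)\le1/(2n)+\tau_i$, with $\tau_i$ as follows. In case (i), unit $i$ has $Q$-mass at
most $1/(2n)$. Let $\tau_i$ be the $Q$-mass of the other units within distance $\delta r$ of $X_i$.
Then $n\E[\tau_i\mid\xi,Z_i]\le(2c_1)^d$. In case (ii), let
$\tau_i=\{\Pn(A)-1/n\}/2+\bar B_n\mu(A)$. Then
$n\E[\tau_i\mid\xi,Z_i]\lesssim\bar B_n(m+r^q)\to0$.

For small $c_1$, both cases give $\E\sum_ia_i\tau_i\le0.1\,\mathsf v$. The right side of
\eqref{eq:avgbias} is thus at least $\{0.3-o(1)\}\delta^2\mathsf v$. Some $\xi$ therefore has bias
$\gtrsim\delta^2r^{\sigma}$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low} and of the lower bound in Theorem~\ref{thm:diff}]
The upper bound in Theorem~\ref{thm:low} is Theorem~\ref{thm:up} with $k>\max\{\alpha,\beta\}$.

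Every estimator has $\mathcal R_n\gtrsim n^{-1/2}$. To see this, apply Le Cam's two-point method with
uniform $V$, conditional densities $1\pm n^{-1/2}\cos(2\pi y_1)$, and $f$ proportional to
$\cos(2\pi y_1)$. The unlabeled data have the same law under both alternatives.

Now let $\rho<1/2$. Since $\rho\ge\sigma/D$, we have $\alpha\le D$. If $\sigma\le2$, use
Lemma~\ref{lem:low}(i) with $\gamma=1/d$. Then $nr^d\asymp1$, and the bias is
$\gtrsim n^{-\sigma/d}=n^{-\rho}$. If $\sigma>2$, then $\rho>2/d$ forces $d\ge5$. For every
admissible $\gamma$,
\[
\eta\,(nr^d)^{2/d}=r^q(nr^d)^{1/2+2/d}\log n\le m\log n\to0 .
\]
So the bias is $\gtrsim n^{-2/d-\gamma(\sigma-2)}$, and we let $\gamma\downarrow1/D$.

For diffuse estimators with $\sigma<D/2$, use Lemma~\ref{lem:low}(ii) and let $\gamma\downarrow1/D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hold}]
Repeat case (i) of Lemma~\ref{lem:low} with three changes. Make $\lceil r^{-D}/4\rceil$ cubes active,
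so that $\mathsf v\asymp1$. Replace $\phi$ by $r^\alpha\phi$ in $p_\xi$ and in the prior, and replace
$\eta$ by $r^\alpha\eta$ in $\mathcal H_A$ and $f_A$. Take $\zeta^0=0$.

The density is now bounded in $\|\cdot\|_{\alpha,\infty}$, and the error in \eqref{eq:post} is
$O(r^\alpha\eta)$. So \eqref{eq:Phi} holds for $r^{-\alpha}\Phi_A$, with
$a_i=\chi_{0,A}(Z_i)/\bar{\mathcal G}_A$. Pairs of labeled points in the same cube now add terms to
\eqref{eq:PnPhi}. Summed over $A$, these have expectation $O(m)$. The rest of Step 4 is unchanged,
and gives a bias of at least $c_2r^\sigma\{0.2\,\delta^2\mathsf v-O(m)\}$ provided
$\eta=o(\delta^2)$.

Take $r$ dyadic and within a factor two of $c_3n^{-(d+2)/\{d(D+2)\}}$. Then $m/\delta^2$ is of order
$c_3^{D+2}$, which is small for small $c_3$. Also
$\eta=m(nr^d)^{-1/2}\log n=o(\delta^2)$. The bias is therefore $\gtrsim n^{-2/d}r^{\sigma-2}$.
\end{proof}

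\end{document}
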